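# All Learnable Convex Classes are Learnable with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathcal X$ be any measurable domain and $\Delta(\mathcal X)$ the set of distributions on it. Write $B(p,a)$ for the closed ball of radius $a$ around $p$ in total variation (TV). A class $\mathcal Q\subseteq\Delta(\mathcal X)$ is *convex* if it contains all finite mixtures of its members. Examples include Hölder balls of densities, monotone densities on $[0,1]$, and the class of all mixtures of a given family.

**Definition 1.1.** $\mathcal Q$ is *learnable with sample complexity* $m$ if, for each $\alpha\in(0,1)$, some learner $L$ satisfies
$$\Pr_{S\sim p^{m(\alpha)}}[\mathrm{TV}(L(S),p)\ge\alpha]\le 1/16\qquad\text{for all }p\in\mathcal Q.$$
We assume that the error is measurable, and enlarge $m$ if needed so that $m(\alpha)\ge\alpha^{-2}$.

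A recent note [Note] and its full version [AAB⁺26] show that every learnable class is $(\varepsilon,\delta)$-privately learnable. They make the hypotheses trained on different blocks of data generate identical synthetic datasets of size $\ell\approx m(\alpha)$, and release the mode. This has two costs. Releasing a mode requires $\delta>0$. Exact agreement requires blocks of size $b\approx m(1/\ell)$, so the learner uses about $b\log(1/\delta)/\varepsilon$ samples.

We ask whether these costs remain when the class is closed under averaging. The answer is that $\delta$ can be zero, and that $b$ survives only through its logarithm.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that the following holds. Let $\mathcal Q$ be convex and learnable with sample complexity $m$. For $\alpha,\beta\in(0,1/2]$ and $\varepsilon\in(0,1]$, put $\ell=m(c\alpha)$ and $b=m(c/\ell)$. There is an $(\varepsilon,0)$-differentially private learner with error below $\alpha$ and failure probability at most $\beta$ that uses*
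$$n=O\left(\frac{\ell\,\log b\,\log(1/\beta)}{\varepsilon}\right)\text{ samples.}$$

No bound on the domain size or on the densities is assumed. For polynomial sample complexity, the overhead is also independent of the leading coefficient.

**Theorem 1.3.** *In Theorem 1.2, suppose that $m(\gamma)\le d/\gamma^s$ for all $\gamma\in(0,1)$, where $d\ge1$ and $s\ge2$. Then it suffices to take*
$$n=O_s\left(\frac{d\,\log(1/\alpha)\,\log(1/\beta)}{\alpha^s\varepsilon}\right).$$

For a convex class with $m(\alpha)=d/\alpha^2$ and constant $\beta$, the conversion of [AAB⁺26] uses order $d^3\log(1/\delta)/(\alpha^4\varepsilon)$ samples. Theorem 1.3 uses order $d\log(1/\alpha)/(\alpha^2\varepsilon)$, with $\delta=0$. Neither $\log b$ nor $\log(1/\alpha)$ can be removed in general.

**Theorem 1.4.** *Let $32\alpha\le\varepsilon\le1$, and let $C$ be a large absolute constant. Consider $(\varepsilon,0)$-private learners with error below $\alpha$ and failure probability at most $1/10$.*

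1. *For all $\ell\ge C/\alpha^2$ and $b\ge\ell^5$, some convex learnable class with $m(c\alpha)\le\ell$ and $m(c/\ell)\le b$ requires $\Omega(\ell\log b/\varepsilon)$ samples.*
2. *For all $s\ge2$ and $d\ge C$, some convex class with $m(\gamma)\le d/\gamma^s$ for every $\gamma$ requires $\Omega_s\big(d\log(\varepsilon/\alpha)/(\alpha^s\varepsilon)\big)$ samples.*

So at constant $\beta$, Theorem 1.2 is worst-case optimal in the stated range. Theorem 1.3 is worst-case optimal when also $\varepsilon\ge\alpha^{0.99}$. Convexity cannot be dropped: point masses on $\mathbb N$ are learnable from one sample, but a packing argument rules out pure privacy [BKSW19].

## 2 Pure private conversion for convex classes

---
**Algorithm 1** Pure private learner (outline)

**Input:** Samples from an unknown $p\in\mathcal Q$.
**Output:** A hypothesis close to $p$.

1. Form datasets $D_1,\dots,D_T$, each with $k$ equal blocks, and a hold-out set.
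2. For each $i$, let $w_i$ be the law of $L(Z)$, where $L$ is a non-private learner and $Z=\mathrm{Bottleneck}(D_i)$ is one synthetic block.
3. **return** the output of Select on the hold-out set, with weights $\frac1T\sum_iw_i$.

---

### 2.1 Approach

We first suppose that $p$ is drawn from a known prior, and remove the prior later by a minimax argument. All priors have finite support, so the distributions involved have densities with respect to their sum. We use the same letter for a distribution and its density.

Let $R(N)$ be the supremum, over finite $\mathcal F\subseteq\mathcal Q$, of the minimax expected TV error on $\mathcal F$ with $N$ samples. Convexity enters only through the next lemma, which turns accuracy in TV into control of density ratios.

**Lemma 2.1 (Density ratios).** *Let $\mathcal Q$ be convex. Draw $p$ from a prior on $\mathcal Q$, draw $V\sim p^j$, and let $\mu_V=\mathbb E[p\mid V]$. For all integers $j\ge0$ and $K\ge1$,*
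$$\mathbb E\,p\{p>2K\mu_V\}\le32\,R(K(j+1)).$$

The second ingredient replaces the mode. It produces a synthetic block that is about as close to a real block as two real blocks are to each other.

**Lemma 2.2 (Bottleneck).** *Fix a prior on full-support distributions over a finite set $\mathcal Y$, any two of which satisfy $p\le e^\Lambda q$. Let $k\ge8$. Draw $p$ from the prior and $D=(S_1,\dots,S_k)\sim(p^\ell)^k$. Let $S,S'$ be blocks of $D$ with independent uniform indices. There is a $(16\Lambda/k,0)$-DP mechanism $D\mapsto Z\in\mathcal Y^\ell$ such that, for every map $\phi$ from $\mathcal Y^\ell$ to a Euclidean space,*
$$\mathbb E\|\phi(Z)-\phi(S)\|^2\le2\,\mathbb E\|\phi(S')-\phi(S)\|^2.$$

Lemma 2.1 lets us clip the densities so that Lemma 2.2 applies. Real data are not clipped, but group privacy shows that the mechanism still gives some weight to good hypotheses. The last ingredient finds them. It is a private variant of Baraud's robust posterior [Bar24].

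**Lemma 2.3 (Select).** *Let $a,\varepsilon,\beta\in(0,1]$ and $t\ge0$. There is a procedure that takes a probability vector $w$ on a finite set of hypotheses and $O((t+\log(2/\beta))/(a^2\varepsilon))$ samples, with two properties.*

- *If the samples come from any $p$ with $w(B(p,a))\ge e^{-t}$, the output lies in $B(p,10a)$ with probability at least $1-\beta$.*
- *Output probabilities change by a factor of at most $e^\varepsilon$ if one sample is replaced, or if each weight changes by a factor of at most $e^{\varepsilon/4}$.*

We also use two standard facts.

**Fact 2.4 (Confidence).** *For finite $\mathcal F\subseteq\mathcal Q$ and $p\in\mathcal F$, one can output a member of $\mathcal F\cap B(p,6\gamma)$ with probability $1-\beta$ from $O(m(\gamma)\log(2/\beta))$ samples. Hence $R(N)\le7\gamma$ for $N\ge C_0m(\gamma)\log(2/\gamma)$, where $C_0$ is absolute.*

To see this, repeat the learner, project its outputs onto $\mathcal F$, and return one that is within $4\gamma$ of a majority.

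**Fact 2.5 (Guessing).** *Suppose that $\mathbb E\,\mathrm{KL}(P_{H\mid A}\|\nu)\le t$ and $\Pr[H\in E_A]\ge1-\gamma$. Then $\nu(E_A)\ge\frac14e^{-2t/\gamma}$ with probability at least $1-3\gamma$ over $A$.*

Indeed, by Markov's inequality, with that probability $P_{H\mid A}(E_A)\ge1/2$ and the divergence is at most $t/\gamma$. Now apply $\mathrm{KL}(P\|\nu)\ge P(E)\log(1/\nu(E))-\log2$.

### 2.2 Proofs of the ingredients

*Proof of Lemma 2.1.* Draw $p_1,\dots,p_{2K}$ independently from the prior. Their average $\bar p$ ranges over a finite subset of $\mathcal Q$. Generate $N=K(j+1)$ samples from $\bar p$ by first choosing a component for each sample.

At least $K$ components are chosen at most $j$ times. Fix a set $G$ of $K$ such components, using only these choices. For $i\in G$, take the required samples from the start of a sequence $V_i\sim p_i^j$.

For each $i\in G$, draw a fresh $p_i'$ from the posterior given $V_i$. Substituting these into $\bar p$ gives a mixture $\bar p'$ that has the same joint law with the sample as $\bar p$ does. By the triangle inequality,
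$$2R(N)\ge\mathbb E\,\mathrm{TV}(\bar p,\bar p')=\frac1{4K}\,\mathbb E\Big\|\sum_{i\in G}(p_i-p_i')\Big\|_1.\tag{1}$$

Condition on $G$ and the $V_i$, and fix a point $x$. The variables $Y_i=p_i(x)-p_i'(x)$ are independent and symmetric. Conditioning on their magnitudes and applying Jensen's inequality gives $\mathbb E|\sum_iY_i|\ge\mathbb E\max_i|Y_i|$.

The events $E_i=\{p_i(x)>2K\mu_{V_i}(x)\}$ each have probability at most $1/(2K)$. So, independently of $(p_i,p_i')$, all the events other than $E_i$ fail with probability at least $1/2$. Therefore
$$\mathbb E\max_i|Y_i|\ge\frac12\sum_i\mathbb E[Y_i\mathbf 1_{E_i}]=\frac12\sum_i\mathbb E[(p_i(x)-\mu_{V_i}(x))\mathbf 1_{E_i}]\ge\frac14\sum_i\mathbb E[p_i(x)\mathbf 1_{E_i}].$$
Integrate over $x$, remove the conditioning, and substitute into (1). $\square$

*Proof of Lemma 2.2.* Among all channels $P(u\mid D)$ with finitely many outputs, choose one whose output $U$ maximizes
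$$\Phi(U)=2I(U;S)-I(U;D)=H(U)-2H(U\mid S)+H(U\mid D).$$
This is the average of a continuous function of the posterior law of $D$ given $U$, so a maximizer exists by Carathéodory's theorem. Discard outputs of probability zero. The mechanism draws $U$ from this channel, and then draws a fresh $Z$ from the conditional law of $S$ given $U$.

*The channel is strictly positive.* Otherwise there are neighbors $D,D'$ and an output $u$ with $P(u\mid D)=0<P(u\mid D')$. On input $D$, move probability $\tau$ from another output to $u$.

Then $H(U\mid D)$ grows by $P(D)\tau\log(1/\tau)+O(\tau)$. All but one of the blocks $z$ of $D$ also occur in $D'$, and so have $P(u\mid S=z)>0$. Hence $H(U\mid S)$ grows by at most $\frac1kP(D)\tau\log(1/\tau)+O(\tau)$. Finally, $H(U)$ changes by $O(\tau)$. For small $\tau$ the objective increases, a contradiction.

*The channel is private.* By positivity, its best pure privacy parameter $\varepsilon_*$ is finite, and the first-order optimality conditions hold. They read
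$$P(u\mid D)\ \propto\ \frac1{P(u)}\prod_{i=1}^kP(u\mid S=S_i)^{2/k}.\tag{2}$$
The blocks have the same marginal law, so
$$P(u\mid S=z)=\frac1k\sum_i\mathbb E[P(u\mid D)\mid S_i=z].$$

Change one record of $z$. The posterior of $p$ changes by a factor of at most $e^{2\Lambda}$, and hence so does the conditional law of the other blocks. The integrand changes by a factor of at most $e^{\varepsilon_*}$. Thus $\log P(u\mid S=z)$ changes by at most $\varepsilon_*+2\Lambda$. Substituting into (2), and accounting for the normalization, gives
$$\varepsilon_*\le\frac4k(\varepsilon_*+2\Lambda).$$
Since $k\ge8$, we get $\varepsilon_*\le16\Lambda/k$. The output $Z$ is a post-processing of $U$.

*The output is accurate.* It suffices to treat real-valued $\phi$. Put $\psi=\phi(S)-\mathbb E[\phi(S)\mid U]$ and $\xi=\mathbb E[\psi\mid D,U]$. Append to $U$ a random sign $Y$ whose mean given $(D,U)$ is $\tau\xi$. This sign is unbiased given $U$. By optimality and the chain rule,
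$$0\ge2I(Y;S\mid U)-I(Y;D\mid U)=\frac{\tau^2}2\Big(2\,\mathbb E\big[\mathbb E[\xi\mid S,U]^2\big]-\mathbb E\xi^2\Big)+O(\tau^4).$$
Let $\tau\to0$ and apply Cauchy–Schwarz:
$$\mathbb E\xi^2=\mathbb E\big[\psi\,\mathbb E[\xi\mid S,U]\big]\le\sqrt{\mathbb E\psi^2\cdot\mathbb E\xi^2/2}.$$
So $\mathbb E\xi^2\le\mathbb E\psi^2/2$. Since $\mathbb E\psi^2=\mathbb E\xi^2+\mathbb E\operatorname{Var}(\phi(S)\mid D)$, we conclude that
$$\mathbb E\operatorname{Var}(\phi(S)\mid U)\le2\,\mathbb E\operatorname{Var}(\phi(S)\mid D).$$
This is the claim, because $S,Z$ are i.i.d. given $U$, and $S,S'$ are i.i.d. given $D$. $\square$

*Proof of Lemma 2.3.* Let $\lambda=a\varepsilon/2$, and let $x_1,\dots,x_N$ be the samples. For hypotheses $h,h'$, put $\sigma=\operatorname{sign}(h'-h)$ and
$$\Psi(h,h')=\frac\lambda2\sum_{i=1}^N\Big(\sigma(x_i)-\frac{\mathbb E_h\sigma+\mathbb E_{h'}\sigma}2\Big),\qquad\Gamma(h)=\sum_{h'}w(h')e^{\Psi(h,h')}.$$
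Output $h$ with probability proportional to $w(h)/\Gamma(h)$. Replacing a sample moves each $\Psi$ by at most $\lambda$. Either permitted change therefore alters each $w(h)/\Gamma(h)$ by a factor of at most $e^{\varepsilon/2}$, which proves the second property.

Let $G=B(p,a)$. For $h\in G$, we have
$$\mathbb E\Psi(h,h')\le N\lambda\big(\mathrm{TV}(p,h)-\tfrac12\mathrm{TV}(h,h')\big)\le N\lambda\big(\tfrac32a-\tfrac12\mathrm{TV}(p,h')\big).$$
Hoeffding's lemma then gives
$$\mathbb Ee^{\Psi(h,h')}\le\exp\big(N\lambda(2a-\tfrac12\mathrm{TV}(p,h'))\big).\tag{3}$$

Write $\operatorname{avg}$ for the $w$-weighted average over $h\in G$. By Jensen's inequality, the normalizing constant is at least $w(G)/\operatorname{avg}\Gamma(h)$. By (3) and Markov's inequality, it is at least $\frac\beta3e^{-t-2N\lambda a}$, except with probability $\beta/3$.

Since $\Psi$ is antisymmetric, Jensen's inequality also gives $1/\Gamma(h')\le e^t\operatorname{avg}e^{\Psi(h,h')}$. By (3), the unnormalized mass outside $B(p,10a)$ is at most $\frac3\beta e^{t-3N\lambda a}$, except with probability $\beta/3$. The ratio of these two bounds is at most $\beta/3$ once $N\lambda a\ge2t+3\log(3/\beta)$. $\square$

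### 2.3 Proof of the main result

Fix $a=\alpha/21$. Given a prior, consider an $(\varepsilon/4,0)$-DP mechanism $W$ on $n_0$ samples, with outputs in the support of the prior. Say that $W$ *$t$-succeeds* on $(p,D)$ if $W(B(p,a)\mid D)\ge e^{-t}$.

**Lemma 2.6.** *Let $\mathcal Q$ be convex and learnable. Suppose that, for every prior on $\mathcal Q$, some such $W$ $t$-succeeds with probability at least $0.9$ over $p$ and $D\sim p^{n_0}$. Then $\mathcal Q$ has an $(\varepsilon,0)$-DP learner with error below $\alpha$ and failure probability at most $\beta$ that uses*
$$O\left(n_0\log\frac1\beta+\frac{t+\log(1/\beta)}{\alpha^2\varepsilon}\right)\text{ samples.}$$

*Proof.* We first show that $\mathcal Q$ is totally bounded. Put the uniform prior on a finite $2\gamma$-separated set $\mathcal F\subseteq\mathcal Q$, and let $\mu$ be its mean. Let $N=m(\gamma)$, and choose $K$ with $32R(K)\le1/(4N)$. The sets $E_p\subseteq\mathcal X^N$ on which the learner has error below $\gamma$ are disjoint. Lemma 2.1 with $j=0$ gives
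$$\tfrac{15}{16}\le\mathbb E\,p^N(E_p)\le\tfrac14+(2K)^N\,\mathbb E\,\mu^N(E_p)\le\tfrac14+(2K)^N/|\mathcal F|.$$
This bounds $|\mathcal F|$.

Now let $\mathcal F\subseteq\mathcal Q$ be a finite net of radius $\min\{a,1/(10n_0)\}$. By the minimax theorem, there is a finitely supported distribution over mechanisms that $t$-succeeds with probability at least $0.85$ for each $p_0\in\mathcal F$.

Their mixture $\overline W$ is $(\varepsilon/4,0)$-DP. By Markov's inequality, $\overline W(B(p_0,a)\mid D)\ge e^{-t}/2$ with probability at least $0.7$ over $D\sim p_0^{n_0}$. So for every $p\in\mathcal Q$, we have $\overline W(B(p,2a)\mid D)\ge e^{-t}/2$ with probability at least $0.6$ over $D\sim p^{n_0}$.

Take $T=\lceil\log_2(2/\beta)\rceil$ independent datasets, and let $w=\frac1T\sum_i\overline W(\cdot\mid D_i)$. With probability at least $1-\beta/2$, we have $w(B(p,2a))\ge e^{-t}/(2T)$. Select, run on fresh samples with radius $2a$ and failure probability $\beta/2$, then has error at most $20a<\alpha$. Changing a record in some $D_i$ changes each weight by a factor of at most $e^{\varepsilon/4}$, so privacy follows from Lemma 2.3. $\square$

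Next we define clipping. Fix a prior with mean $\mu$, an integer $K\ge1$, and $\eta\in(0,1/2]$. For each $p$ in the support, let
$$f=\frac{dp}{d\mu},\qquad f^-=(1-\eta)\,\eta\lfloor f/\eta\rfloor\,\mathbf 1\{f\le2K\},\qquad e_p=1-\int f^-d\mu.$$
The *clipped distribution* $\tilde p$ has density $f^-+e_p$ with respect to $\mu$. We have
$$\eta\le f^-+e_p\le3K,\qquad\mathrm{TV}(p,\tilde p)\le e_p\le2\eta+p\{f>2K\}.\tag{4}$$
Put $\Lambda=\log(3K/\eta)$.

**Lemma 2.7.** *Suppose that $\mathbb E\,p\{f>2K\}\le\eta$. Suppose also that a randomized learner with outputs in the support of the prior, given $\ell'$ samples from $\tilde p$, lands in $B(p,a/10^4)$ with probability at least $1-10^{-4}$, averaged over the prior. Then some $W$ on $n_0=\ell'\lceil64\Lambda/\varepsilon\rceil$ samples $t$-succeeds with probability at least $0.99$, where $t=O(1+\eta\ell'\Lambda)$.*

*Proof.* The clipped densities are all constant on the cells of one finite partition of $\mathcal X$. Let $\mathcal Y$ be the set of cells of positive $\mu$-mass. Replace each record by its cell, sending records in null cells to a fixed element of $\mathcal Y$. A sample from $\tilde p$ can be regenerated from its cell by drawing from $\mu$ conditioned on that cell.

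Let $\rho=1-e^{-\mathrm{TV}/a}$. After fixing the randomness of the regeneration and of the learner, we obtain a deterministic $L$ on $\mathcal Y^{\ell'}$ with $\mathbb E\rho(L(S),p)\le2\cdot10^{-4}$ on clipped data.

The function $\rho$ is a metric, since $1-e^{-x}$ is increasing and concave. On a finite set it is also a squared Euclidean distance, since $e^{-\|\cdot\|_1}$ is positive definite. Apply Lemma 2.2 to clipped data $\widetilde D$ with $k=\lceil64\Lambda/\varepsilon\rceil$, and let $W$ output $L(Z)$. Then
$$\mathbb E\rho(L(Z),p)\le2\,\mathbb E\rho(L(S'),L(S))+\mathbb E\rho(L(S),p)\le10^{-3}.$$
By Markov's inequality, $W(B(p,a)\mid\widetilde D)\ge1/2$ with probability at least $0.995$.

By (4), we can couple $\widetilde D$ with $D\sim p^{n_0}$ so that they differ in at most $3\eta n_0$ records in expectation. With probability at least $0.995$, they differ in at most $600\eta n_0$ records. When both events occur, group privacy gives $W(B(p,a)\mid D)\ge\frac12e^{-150\varepsilon\eta n_0}$. $\square$

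*Proof of Theorem 1.2.* Fix a prior on $\mathcal Q$, and take $c$ sufficiently small. The parameters are as follows.

- By Fact 2.4, $\ell'=O(\ell)$ samples from $p$ give error at most $a/10^4$ with failure probability at most $10^{-4}/2$. The implied constant does not depend on $c$.
- Let $\eta=10^{-5}/\ell'$.
- By Fact 2.4 with $\gamma=c/\ell$, some $K=O(b\log\ell)$ satisfies $32R(K)\le\eta$. Since $b\ge\ell^2$, we have $\Lambda=O(\log b)$.

Lemma 2.1 with $j=0$ gives $\mathbb E\,p\{f>2K\}\le\eta$. By (4), running the learner on $\tilde p$ adds at most $3\eta\ell'<10^{-4}/2$ to its failure probability. So Lemma 2.7 applies, with $n_0=O(\ell\log b/\varepsilon)$ and $t=O(\log b)$. These values do not depend on the prior. Lemma 2.6 and $\ell\ge\alpha^{-2}$ complete the proof. $\square$

### 2.4 Polynomial sample complexity

To replace $\log b$ by $\log(1/\alpha)$, we clip against a posterior mean, and allow clipping to move $\mathrm{poly}(\alpha)$ mass. The learner guesses both the posterior and a repair of the clipped sample.

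*Proof of Theorem 1.3.* Constants may depend on $s$. Put $\kappa=1/(s+1)$. Fact 2.4 gives $R(N)=O((d/N)^\kappa)$. Fix a prior, draw $V\sim p^j$, and write $f=dp/d\mu_V$. Summing Lemma 2.1 over $K,2K,4K,\dots$ yields
$$\mathbb E\Big[p\{f>2K\}+\int f\log_+\frac f{2K}\,d\mu_V\Big]=O\left(\Big(\frac d{K(j+1)}\Big)^\kappa\right).\tag{5}$$

Take $j=\lceil d\rceil$. By the chain rule, and (5) with $K=1$ applied to each prefix of $V$,
$$I(p;V)=\sum_{i=0}^{j-1}\mathbb E\,\mathrm{KL}(p\|\mu_{V_{1..i}})\le\sum_{i=1}^j\big(\log2+O((d/i)^\kappa)\big)=O(d).\tag{6}$$

Let $\eta$ be a small constant times $\alpha^3$. Call a value $v$ *good* if the bracket in (5) has conditional expectation at most $\eta$ given $V=v$. For some $K=O(\eta^{-1/\kappa})$, the sample $V$ is good with probability at least $0.99$. Now $\Lambda=O(\log(1/\alpha))$ and $\eta\Lambda=O(\alpha^2)$.

*Learning from clipped data.* Fix a good $v$, and clip using the posterior given $v$, whose mean is $\mu=\mu_v$. Generate a record $\tilde x\sim\tilde p$ together with an edit, in one of two ways:

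- With sub-probability density $f^-$, draw $\tilde x$ and keep it.
- With the remaining probability $e_p$, draw $\tilde x\sim\mu$ and replace it by an independent draw from $(f-f^-)\mu/e_p$.

The edited record has law $p$. Compare this with the *blind edit*, which keeps the record with probability $1-\eta$ and otherwise replaces it by a draw from $\mu$.

On kept records, the likelihood ratio of the true edit to the blind edit is at most $1/(1-\eta)$. On a replacement by $x$, it is at most $f(x)/\eta^2$. So the expected divergence per record is at most
$$2\eta+\mathbb E\Big[e_p\log\frac{2K}{\eta^2}+\int f\log_+\frac f{2K}\,d\mu\Big]=O(\eta\Lambda)=O(\alpha^2).$$

Put $a_0=a/10^6$ and $\gamma=10^{-5}$. By Fact 2.4, some learner on $N=O(d/\alpha^s)$ samples from $p$ has error at most $a_0$ with probability $1-\gamma$. Given $N$ clipped samples, let $w$ be the law of its output after blind edits. By Fact 2.5, with probability at least $1-3\gamma$,
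$$w(B(p,a_0))\ge\exp(-O(d\alpha^{2-s})).$$

Also, $\mathrm{TV}(p,\tilde p)\le a_0$ except with probability $3\eta/a_0\le\gamma$. Run Select on $O(d/\alpha^s)$ further clipped samples, with privacy parameter $1$, radius $2a_0$ and failure probability $\gamma$. Its output is within $21a_0$ of $p$, except with total probability $5\gamma$.

Thus Lemma 2.7 applies to the posterior, with $\ell'=O(d/\alpha^s)$. It gives a mechanism $W_v$ with
$$n_0=O\left(\frac{d\log(1/\alpha)}{\alpha^s\varepsilon}\right),\qquad t=O(d\alpha^{2-s}),$$
where these values are the same for every good $v$.

*Guessing $V$.* The success probabilities of a mechanism form a vector indexed by the finite support of the prior. Take a finite $0.01$-net of the attainable vectors in the maximum norm, and let $W_v$ instead be the best member of this net for the posterior given $v$. This makes $v\mapsto W_v$ measurable. When $V$ and $D$ are independent given $p$, the mechanism $W_V$ $t$-succeeds with probability at least $0.97$.

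Let $W$ draw $V'$ from the marginal law of $V$, independently of the data, and run $W_{V'}$. This is $(\varepsilon/4,0)$-DP. Apply Fact 2.5 with $A=(p,D)$, $H=V$ and the bound (6). It shows that $W$ $(t+O(d))$-succeeds with probability at least $0.91$. Since $t+O(d)=O(d\alpha^{2-s})$, Lemma 2.6 gives the theorem. $\square$

### 2.5 Lower bounds

*Proof of Theorem 1.4.* We use a key component in the style of [BKMS24]. Let $\zeta=16\alpha$, let $\omega\in(0,1/2]$, and let $g,r$ be positive integers with $gr\ge8$. The domain consists of *keys* $(i,z)\in[g]\times\{\pm1\}^r$ and *ordinary points* $(i,u,\sigma)\in[g]\times[r]\times\{\pm1\}$. For distributions $\nu_1,\dots,\nu_g$ on $\{\pm1\}^r$ with means $\theta_1,\dots,\theta_g$, define
$$p_\nu(i,z)=\frac\omega g\nu_i(z),\qquad p_\nu(i,u,\sigma)=\frac{1-\omega}{2gr}(1+\zeta\sigma\theta_{iu}).$$
These distributions form a convex class of diameter at most $\omega+\zeta$.

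*Without privacy.* From $N$ samples, estimate each $\nu_i$ by the empirical distribution of its $N_i$ keys, or arbitrarily if $N_i=0$. Given $N_i$, the expected error in each $\theta_{iu}$ is at most $2/\sqrt{N_i+1}$. The expected TV error in $\nu_i$ is at most $\sqrt{2^r/(N_i+1)}$. Since $\mathbb E[1/(N_i+1)]\le g/(\omega N)$, the plug-in estimate has expected error at most
$$\zeta\sqrt{\frac g{\omega N}}+\min\Big\{\omega,\sqrt{\frac{2^r\omega g}N}\Big\}.\tag{7}$$
By Markov's inequality, $N$ samples suffice for error $\gamma$ whenever (7) is at most $\gamma/16$.

*With privacy.* Let $A$ be a private learner on $n$ samples. For $\theta\in\{\pm1\}^{gr}$, let $p_\theta$ be the member whose $\nu_i$ are the point masses at $\theta_i$. Let $E_\theta$ be the set of outputs at distance less than $\alpha$ from $p_\theta$.

Obtain $p_\theta'$ by moving all key mass to one fixed key, and let $p_*$ be the same distribution with $\theta=0$. A sample has at most $10\omega n$ keys with probability at least $0.9$. By group privacy, $A$ lands in $E_\theta$ with probability at least $0.8e^{-10\varepsilon\omega n}$ under $p_\theta'$. Since $\chi^2(p_\theta'\|p_*)\le\zeta^2$, Cauchy–Schwarz gives
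$$\Pr_{S\sim p_*^n}[A(S)\in E_\theta]\ge0.64\,e^{-(20\varepsilon\omega+\zeta^2)n}.$$

If $\theta$ and $\theta'$ differ in at least a quarter of their coordinates, then $\mathrm{TV}(p_\theta,p_{\theta'})\ge\zeta/8=2\alpha$. By Hoeffding's inequality, each output therefore lies in at most an $e^{-gr/8}$ fraction of the sets $E_\theta$. Averaging over $\theta$ gives
$$n\ge\frac{gr}{16(20\varepsilon\omega+\zeta^2)}.\tag{8}$$

*Part 1.* Take $\omega=c\alpha/32$, $g=\lfloor c'\alpha\ell\rfloor$ and $r=\lfloor\frac15\log_2b\rfloor$, for a sufficiently small constant $c'$. At $N=\ell$, (7) is at most $c\alpha/16$. At $N=b$, it is at most $2\sqrt{2^r\ell/b}\le2\ell^{-3/2}\le c/(16\ell)$. Since $\zeta^2\le8\alpha\varepsilon$, (8) is $\Omega(\ell\log b/\varepsilon)$.

*Part 2.* Take
$$\omega=\zeta^2/\varepsilon,\qquad r=\lfloor2\log_2(\varepsilon/\zeta)\rfloor,\qquad g=\left\lfloor\frac{d(2\zeta)^{2-s}}{2048\,\varepsilon}\right\rfloor.$$
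Then (7) is at most $2\sqrt{\varepsilon g/N}$. For $\gamma\le2\zeta$, it follows that $\lceil1024\varepsilon g/\gamma^2\rceil\le d/\gamma^s$ samples suffice. Any larger $\gamma$ exceeds the diameter, so no samples are needed. Finally, (8) equals $gr/(336\zeta^2)=\Omega_s(d\log(\varepsilon/\alpha)/(\alpha^s\varepsilon))$. $\square$

## 3 Discussion

The plan of splitting the data, privately forming a synthetic dataset and passing it to a non-private learner comes from [Note, AAB⁺26], which builds on [GKM21, KKMV23]. Our blocks do not have to agree exactly, so they can be small. The price is that our conversion uses the class itself and a minimax argument. It is neither black-box nor computationally efficient. When $\varepsilon$ is close to or below $\alpha$, we have not determined whether the factor $\log(1/\alpha)$ in Theorem 1.3 is needed.

The standard route to pure privacy is selection from a cover of size $M$, at a cost of order $\log M/\alpha^2+\log M/(\alpha\varepsilon)$ [BKSW19]. This guarantee does not imply Theorem 1.2. The class in part 1 of Theorem 1.4 has $\log M=\Omega(\alpha\ell\log b)$, so the cover bound is larger by a factor of order at least $\varepsilon/\alpha$. The conversions of [HKMN23, AUZ23] start from a robust learner, which we do not assume.

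Classical links between entropy and minimax risk typically assume control of density ratios or KL divergences [YB99]. Lemma 2.1 derives such control from convexity and learnability. Together with [Yat85], the proof of Lemma 2.6 also shows that a convex class is learnable exactly when it is totally bounded.

The objective in Lemma 2.2 and equation (2) are those of the information bottleneck [TPB99]. Mir [Mir12] observed that rate–distortion optimizers are exponential mechanisms. The perturbation in our accuracy step is the usual comparison of strong data processing with maximal correlation [AG76]. Under bounded likelihood ratios, posterior sampling is known to be $O(\Lambda)$-private [WFS15], and subsampling it down to privacy $\varepsilon$ costs a factor $e^{O(\Lambda)}/\varepsilon$. Lemma 2.2 costs only $O(\Lambda/\varepsilon)$, whatever the size of the domain, because equation (2) bounds the privacy parameter in terms of itself.
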